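# The Exact Noise Floor of Cooperative Reinforcement Learning with a Transmitted Q-Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central learner can direct many agents by sending them its $Q$-table. Over noisy links each agent is left with a corrupted copy, and it meets the same errors whenever it returns to a state. Raveh and Meir (2019) bounded the resulting loss of value for greedy agents. We determine how far any agent can reduce this loss. For $A$ actions and Gaussian noise of effective level $\sigma$, the minimax expected loss, in units of $\sigma/(1-\gamma)$, is exactly
$$\kappa_A=2\beta-1/\beta,\qquad\text{where}\quad 2\beta^2=1+(A-1)e^{-\beta^2}.$$
The lower bound allows unlimited memory and arbitrary processing of the received tables. A memoryless Boltzmann policy attains it, and also does so while the environment is being learned. Greedy agents are worse by an unbounded factor. Under the stricter PAC criterion, we show that the logarithm in the earlier bound is necessary for stationary agents.

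**Keywords:** Reinforcement Learning, Multi-Agent Systems, Noisy Communication, Minimax Lower Bounds

## 1. Introduction

In centralized cooperative Reinforcement Learning (RL), one learner pools the experience of many agents and tells them how to act. More data improves what the learner knows, but it does not improve the channel that carries this knowledge back. Part of the agents' error therefore survives after learning is complete. We call this part the *noise floor*.

Raveh and Meir (2019) introduced a model of this effect. The learner sends its $Q$-table to $N$ agents over noisy links, and neighbors exchange their copies over further noisy links. Each agent then acts greedily on a weighted average until the next table arrives. With $S$ states, $A$ actions and additive noise of effective level $\sigma$, their Probably Approximately Correct (PAC) guarantee has the floor
$$\frac{2(1+3\gamma)\,\sigma f}{1-\gamma},\qquad f=\sqrt{2\ln\big(24NB(SA)^3/\delta\big)},\tag{1}$$
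where $B$ is logarithmic in the sample size. They give no lower bound. This leaves open whether the floor comes from the channel, from the agents' decision rule, or from the analysis.

The question does not reduce to choosing the best of $A$ noisy numbers. The noise is frozen between transmissions, so it affects how often each state is visited. A wrong action may return the agent to the very state at which its table is wrong. Rare errors can then occupy most of its time.

Our contributions are as follows. *(i)* We find the exact minimax floor in expectation for every number of actions, against all possible agents. *(ii)* We show that a Boltzmann policy with an explicit temperature attains it, and that it is the only shift-invariant memoryless rule to do so. *(iii)* We show that the floor of greedy agents has order $\sqrt{\ln(A\min\{S,1/(1-\gamma)\})}$ in the same units, and that the PAC floor has order $\sqrt{\ln(NSA/\delta)}$. *(iv)* We give a multi-agent learning algorithm that reaches the exact floor with finitely many transmissions.

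The classical bound on the loss of a greedy policy uses the largest error in the table (Singh and Yee, 1994), and (1) is of this kind. Sharper rates are known under action-gap and concentrability conditions (Farahmand, 2011; Wang et al., 2026). We assume neither, and the dependence of the visited states on the noise is our main difficulty. Recent work on restricted communication studies the number of rounds or bits (Xiong and Singh, 2026; Kobus and Gündüz, 2026). Randomization is known to help under partial observability (Singh et al., 1994), and soft updates reduce the bias of noisy $Q$-learning (Fox et al., 2015). The closest optimality result we know of is static: Kitagawa et al. (2022) show that a logistic rule is minimax for the mean *square* regret of one binary decision.

Two ingredients of our proofs come from other fields. The upper bound starts from the single-site decomposition of Kalikow (1981) for random walks in random environments. The lower bound uses the link between guessing and the cutoff rate (Arikan, 1996), together with the square-root rule for memoryless guessing (Press, 2009; Salamatian et al., 2019; Merhav and Cohen, 2018). Memory helps in ordinary guessing, so an exact bound against all agents needs a further construction that removes this advantage.

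## 2. Background, model, and loss criteria

Each agent acts in its own copy of a finite Markov Decision Process (MDP) with $S$ states, $A\ge2$ actions, transition law $p$, rewards $R(s,a,s')\in[0,R_{\max}]$ and discount factor $\gamma$. Write $H=1/(1-\gamma)$ and $Q_{\max}=HR_{\max}$. The optimal value functions are $V^*$ and $Q^*$.

When the learner transmits a table $Q$, an agent with $d$ neighbors obtains copies $Y^0,\dots,Y^d$. The copy $Y^0$ arrives directly, and $Y^j$ is relayed by the $j$-th neighbor.

**Assumption 1.** The errors $Y^j(s,a)-Q(s,a)$ are independent over $(j,s,a)$, and independent of $Q$ and of the past. For known $v_j>0$, they satisfy $E\,e^{z(Y^j(s,a)-Q(s,a))}\le e^{z^2v_j/2}$ for all real $z$.

**Assumption 2.** Assumption 1 holds, and the errors in $Y^j$ have law $\mathcal N(0,v_j)$.

The bound (1) does not need independence between table entries. Our lower bounds thus lie inside the noise model of Raveh and Meir, while our upper bounds use this additional property. Define
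$$\sigma^{-2}=\sum_{j=0}^d v_j^{-1},\qquad \hat Q=\sigma^2\sum_{j=0}^d Y^j/v_j=Q+\sigma\xi .\tag{2}$$
The entries of $\xi$ are independent, and $E\,e^{z\xi(s,a)}\le e^{z^2/2}$. We write $\sigma_i$ when the agent $i$ matters.

To isolate the floor, we first suppose that learning is complete and that the learner transmits $Q=Q^*$ once.

**Definition 1.** A *decoder* is a measurable map from $(S,\gamma,Y^0,\dots,Y^d)$ to a policy $\pi$. The policy may be randomized, and may depend on all states, actions and rewards that the agent has seen. A decoder is *stationary*, or *deterministic*, if all its outputs are. Its *loss* in an MDP with initial state $s_0$ is
$$\ell=\frac{E\,[V^*(s_0)-V^\pi(s_0)]}{\sigma H},$$
where the expectation is over the noise. Its *floor* is the supremum of $\ell$ over all finite MDPs with $A$ actions (any $S$, $\gamma$ and $R_{\max}$) and all initial states.

The PAC guarantee (1) uses a stricter criterion, the Total Cost of Exploration (Pazis and Parr, 2016):
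$$\mathrm{TCE}_\epsilon=\sum_{i=1}^N\sum_{t\ge0}\big(V^*(s_{t,i})-V^{\pi_i}(s_{t,i})-\epsilon\big)_+ .$$
For a non-stationary policy, $V^{\pi_i}(s_{t,i})$ is the expected discounted return from time $t$, given the history.

Finally, let $\beta>0$ and $\kappa_A$ be defined by
$$2\beta^2=1+(A-1)e^{-\beta^2},\qquad \kappa_A=2\beta-1/\beta.\tag{3}$$
The root is unique, since the left side of the first equation increases and the right side decreases. Numerically, $\kappa_2\approx0.556$, $\kappa_4\approx1.050$ and $\kappa_{10}\approx1.635$. As $A\to\infty$, we have $\beta^2\sim\ln A$ and $\kappa_A\sim2\sqrt{\ln A}$.

## 3. Boltzmann decoding and exploration

The *Boltzmann decoder* with parameter $b>0$ returns the stationary policy
$$\pi(a\mid s)\propto\exp\big(b\,\hat Q(s,a)/\sigma\big).\tag{4}$$
We take $b=\beta$ unless stated otherwise. A single error can trap a greedy agent forever. Under (4), an error of $z$ standard deviations multiplies the expected time spent at its state by at most $e^{bz}$, and the sub-Gaussian tail outweighs this factor.

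Algorithm 1 combines this decoder with an R-max learner (Brafman and Tennenholtz, 2002). Reported rewards may carry noise. Given the past and the current transition, this noise has mean zero and variance at most $\sigma_R^2$.

> **Algorithm 1: Exploration with Boltzmann agents** (parameter $k$)
>
> 1. The learner stores the first $k$ samples of each state-action pair. A pair with $k$ samples is *known*, and has empirical mean reward $\hat r$ and empirical transition law $\hat p$.
> 2. The learner's table equals $Q_{\max}$ on unknown pairs. On known pairs it solves
> $$Q(s,a)=\operatorname{sat}\Big(\hat r(s,a)+\gamma\sum_{s'}\hat p(s'|s,a)\max_cQ(s',c)\Big),$$
> where $\operatorname{sat}$ clips to $[0,Q_{\max}]$.
> 3. Every agent receives the table at time $0$.
> 4. At each step, every agent acts by (4) on the last table it received and reports its sample. The learner then updates its table.
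> 5. An agent is *refreshed* if the pair it just played was unknown in its table. It then receives the current table, with new noise. Neighbors relay this table without adopting it.

The table in step 2 exists and is unique by contraction. Step 5 makes the lifetime of a table depend only on the path of the agent that holds it, which the analysis needs.

## 4. Noise floor bounds

Our main result identifies the floor and the rule that attains it. Complete proofs of all theorems are in the Appendix.

**Theorem 1.** *Let $A\ge2$.*

*(a) Under Assumption 1, the Boltzmann decoder has $\ell\le\kappa_A$ in every MDP and from every initial state.*

*(b) Under Assumption 2, every decoder has floor at least $\kappa_A$. For stationary decoders, this holds already over deterministic MDPs with rewards in $\{0,2\beta\sigma\}$.*

*(c) Under Assumption 2, consider decoders of the form $\pi(\cdot\mid s)=\phi(\hat Q(s,\cdot))$, where $\phi$ does not depend on $S$ or $\gamma$ and is unchanged when a constant is added to all its arguments. If such a decoder has floor $\kappa_A$, then $\phi$ agrees almost everywhere with (4) for $b=\beta$.*

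**Proof sketch.** For (a), we fix the noise outside one state and show that, in expectation, an action with gap $\sigma g$ is played there at most $e^{\beta^2-\beta g}$ times as often as the best action.

For (b), the agent must pass a sequence of doors, each opened by one of its $A$ actions. A memoryless agent needs at least $2\beta^2$ attempts per door on average. An agent with memory could discard actions that have failed. To defeat it, we let the correct action succeed with an unknown, almost uniformly distributed probability. After $n$ correct attempts the door is then still closed with probability about $1/(n+1)$. With this tail, the best way to divide attempts among the actions is essentially the same at every time scale, so memory gives no advantage in the limit. Part (c) is the equality case of the memoryless argument. ∎

For a single decision, the greedy rule has expected loss at most $\sigma\sqrt{2\ln A}$. For large $A$, Theorem 1 exceeds this by a factor of $\sqrt2$ per step. The gaps $\sigma\sqrt{2\ln A}$ and $2\sigma\sqrt{\ln A}$ are the thresholds at which $A$ orthogonal signals reach, respectively, the capacity and the cutoff rate of the Gaussian channel (Gallager, 1968). Acting on a frozen table is thus governed by the cutoff rate.

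The next theorem shows that the greedy agents behind (1) cannot reach this floor, whatever weights they use.

**Theorem 2.** *Let $\Lambda=\min\{S,H\}$. Under Assumption 1, the policy that is greedy for $\hat Q$, with ties broken by index, has $\ell\le2\sqrt{\ln(A\Lambda)}$. Under Assumption 2, for all $S$ and $\gamma$, every deterministic stationary decoder has*
$$\ell\ge\tfrac1{100}\sqrt{\ln(A\Lambda)}$$
*in some MDP with these parameters. As $\Lambda\to\infty$, it also has $\ell\ge(2-o(1))\sqrt{\ln\Lambda}$ in some such MDP.*

For fixed $A$, the two bounds agree in their leading constant. We next turn to the criterion under which (1) was stated.

**Theorem 3.** *Suppose that $Q^*$ is sent once to $N$ agents, each with effective noise level $\sigma$, and let $0<\delta\le1/36$.*

*(a) Under Assumption 1, Boltzmann decoders with $b=\sqrt{\ln(NSA/\delta)}$ have $\mathrm{TCE}_\epsilon=0$ with probability at least $1-\delta$, for $\epsilon=2\sigma H\sqrt{\ln(NSA/\delta)}$.*

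*(b) Under Assumption 2, let the noise of different agents be independent, as on the empty graph. For any stationary decoders and any $S$ and $\gamma$, there is an MDP in which $\mathrm{TCE}_\epsilon=\infty$ with probability greater than $\delta$, for $\epsilon=\frac15\sigma H\sqrt{\ln(NSA/(36\delta))}$.*

So the dependence of (1) on $N$, $S$, $A$, $\delta$ and $H$ has the right order for that criterion. The dependence on $N$ and $S$ is the price of protecting the unluckiest agent at its unluckiest state. Once errors are averaged it disappears, even during learning.

**Theorem 4.** *Under Assumption 1, fix $\epsilon>0$ and run Algorithm 1 with*
$$k=\big\lceil16H^2SA(\sigma_R^2+SQ_{\max}^2)/\epsilon^2\big\rceil .$$
*At most $J=SA(k+3N)$ tables are delivered in total. For every $\lambda\in(0,1)$,*
$$\sum_{i=1}^N\sum_{t\ge0}\lambda^t\Big(E\big[V^*(s_{t,i})-V^{\pi_i}(s_{t,i})\big]-\kappa_A\sigma_iH-\epsilon\Big)\le HQ_{\max}J .$$

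Neither the algorithm nor the right side depends on $\lambda$. Multiplying by $(1-\lambda)/N$ and letting $\lambda\to1$ bounds the long-run average error by the mean of $\kappa_A\sigma_iH+\epsilon$ over the agents. We have not optimized the polynomial $J$.

## 5. Consequences for agent weighting

### 5.1 Additive noise

Let learner-agent links add Gaussian noise of variance $\sigma_L^2$, and let agent-agent links add Gaussian noise of variance $\sigma_A^2$. Then $v_0=\sigma_L^2$, and $v_j=\sigma_L^2+\sigma_A^2$ for $j\ge1$. The weights in (2) are those that Raveh and Meir obtain by minimizing their upper bound over linear rules. Theorem 1 shows that they are minimax for the actual loss, among nonlinear rules as well. Solving $\kappa_A\sigma\le\alpha$ for $d$ gives the exact connectivity that a target accuracy requires.

**Corollary 5.** *An agent with $d$ neighbors can guarantee $E[V^*(s_0)-V^\pi(s_0)]\le\alpha H$ in all MDPs if and only if*
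$$d\ge(\sigma_L^2+\sigma_A^2)\Big(\frac{\kappa_A^2}{\alpha^2}-\frac1{\sigma_L^2}\Big).$$

### 5.2 Quantization noise

Now let $\sigma_A=\sigma_L$, and let every link also add independent centered errors bounded by $\Delta Q$. The bound of Raveh and Meir adds these errors in absolute value. It is therefore minimized by ignoring all neighbors once $\Delta Q\ge f\sigma_L$.

By Hoeffding's lemma, however, Assumption 1 holds with $v_0=\sigma_L^2+(\Delta Q)^2$ and $v_j=2v_0$. Theorem 1(a) then gives
$$E[V^*(s_0)-V^\pi(s_0)]\le\kappa_AH\sqrt{\frac{2(\sigma_L^2+(\Delta Q)^2)}{d+2}} .$$
The PAC floor in Theorem 3(a) decreases at the same rate in $d$. Thus, when quantization errors are independent, enough neighbors drive the floor to zero however large these errors are.

## 6. Closing remarks

We have found the exact worst-case cost of acting on a $Q$-table corrupted by Gaussian noise, and have shown that it singles out Boltzmann action selection. The randomization is needed even when the learner has nothing left to learn.

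The lower bounds concern uncoded transmission of $Q^*$, and do not restrict a learner that sends a channel code instead. For agents with memory, they bound the discounted value from the initial state, since such agents could eventually learn the MDP alone. The hard instances for these agents also need $R_{\max}/\sigma$ to be large. Finally, the value $\kappa_A$ is approached as $S$ and $H$ grow. We leave open the exact minimax loss at a fixed discount factor, and its analogue for non-Gaussian channels.

## Appendix A. Noise floor proofs

### A.1 Definitions

For a table $Q$, define the normalized gap
$$g(s,a)=\big(\max_cQ(s,c)-Q(s,a)\big)/\sigma.$$
Let $G$ be independent of everything else, with $P(G>t)=\gamma^t$ for $t=0,1,\dots$, so that $EG=H$.

When $Q=Q^*$, telescoping the Bellman equation gives the performance difference identity (Kakade and Langford, 2002). For any history-dependent policy, it reads
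$$\frac{V^*(s_0)-V^\pi(s_0)}{\sigma H}=\frac1H\,E^\pi\sum_{t\ge0}\gamma^tg(s_t,a_t)=E^\pi g(s_{G-1},a_{G-1}).\tag{5}$$

### A.2 The upper bound

The first lemma holds for an arbitrary table, which lets us reuse it during learning.

**Lemma 6.** *Fix an MDP, an initial state and a table $Q$, and let the agent follow (4) under Assumption 1. After each play of a pair $(s,a)$, stop the agent with a positive probability that depends only on $(s,a)$. Let $\mu(s,a)$ be the expected number of plays of $(s,a)$, averaged over the noise. If $a^*$ maximizes $Q(s,\cdot)$, then*
$$\mu(s,a)\le e^{\,b^2-b\,g(s,a)}\,\mu(s,a^*)\quad\text{for all }a.\tag{6}$$
*If $b=\beta$, then also*
$$\sum_{s,a}\mu(s,a)\big(g(s,a)-\kappa_A\big)\le0.\tag{7}$$

**Proof.** Fix $s$ and, following Kalikow (1981), condition on the noise at all other states. Let $h$ be the probability of ever being at $s$. Let $q_c>0$ be the probability of never being at $s$ again after playing $c$ there. These numbers do not depend on the noise at $s$.

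Put
$$X_c=e^{b\xi(s,c)},\qquad w_c=e^{-bg(s,c)},\qquad D=\sum_cq_cw_cX_c .$$
Given all the noise, each visit to $s$ is the last with probability $\sum_cq_c\pi(c|s)$. The expected number of plays of $(s,a)$ is therefore
$$\frac{h\,\pi(a|s)}{\sum_cq_c\pi(c|s)}=h\,w_a\frac{X_a}{D}.$$

We now use Chebyshev's association inequality: a nondecreasing and a nonincreasing function of one random variable have nonpositive covariance. With the other coordinates fixed, $1/D$ is decreasing in $X_a$, and $X_{a^*}/D$ is nondecreasing in $X_{a^*}$. Since the coordinates are independent,
$$E\frac{X_a}{D}\le EX_a\cdot E\frac1D,\qquad E\frac1D=E\Big[\frac1{X_{a^*}}\cdot\frac{X_{a^*}}{D}\Big]\le E\frac1{X_{a^*}}\cdot E\frac{X_{a^*}}{D}.$$
Both $EX_a$ and $E[1/X_{a^*}]$ are at most $e^{b^2/2}$, and $w_{a^*}=1$. Multiplying by $hw_a$ and averaging over the remaining noise proves (6).

Now let $b=\beta$. The function $g\mapsto(g-\kappa_A)_+e^{\beta^2-\beta g}$ is maximized at $g=\kappa_A+1/\beta=2\beta$, where it equals $e^{-\beta^2}/\beta$. By (6) and (3),
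$$\sum_a\mu(s,a)\big(g(s,a)-\kappa_A\big)\le\mu(s,a^*)\Big(-\kappa_A+\frac{(A-1)e^{-\beta^2}}{\beta}\Big)=0 .$$
Summing over $s$ proves (7). ∎

**Proof of Theorem 1(a).** Apply Lemma 6 with $Q=Q^*$ and stopping probability $1-\gamma$. Then $\sum\mu=H$, and (5) gives $\ell=H^{-1}\sum\mu g$. By (7), this is at most $\kappa_A$. ∎

### A.3 The hard instances

Assumption 2 is in force in this subsection and the next. Fix $x>0$, arrange the states $1,\dots,S$ on a cycle, and start at state $1$. State $s$ has a correct action $\theta_s$ and a success probability $\eta_s\in(0,1]$.

If the agent plays $\theta_s$, then with probability $\eta_s$ it advances and receives the reward $x\sigma/\eta_s$. In every other case it stays and receives $0$. (We use $S=1$ only with $\eta_1=1$.) The correct action has mean reward $x\sigma$ at every state, so $V^*\equiv x\sigma H$ and
$$Q^*(s,a)=\gamma x\sigma H+x\sigma\,\mathbf 1\{a=\theta_s\}.\tag{8}$$
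Every wrong action has gap $g=x$, and the table carries no information about $\eta$.

We draw the $\theta_s$ uniformly and the $\eta_s$ from a common law, all independently. A lower bound on the average loss under this prior then holds for at least one MDP.

The Gaussian likelihood shows that, given all the copies $Y^j$, the $\theta_s$ are independent with posteriors
$$\rho_s(a)\propto\exp\Big(x\sigma\sum_jY^j(s,a)/v_j\Big)=\exp\big(x\hat Q(s,a)/\sigma\big).\tag{9}$$
The vectors $\rho_s$ are i.i.d., and their law does not depend on $S$ or $\gamma$.

Up to a constant shift, the row $\hat Q(s,\cdot)/\sigma$ has the density $f_a$ of $\mathcal N(xe_a,I)$ when $\theta_s=a$. Since $\int\sqrt{f_af_c}=e^{-x^2/4}$ for $a\ne c$,
$$E\Big(\sum_a\sqrt{\rho_s(a)}\Big)^2=\frac1A\int\Big(\sum_a\sqrt{f_a}\Big)^2=1+(A-1)e^{-x^2/4}.\tag{10}$$
At $x=2\beta$ this equals $2\beta^2$.

We realize the agent's first stay at $s$ through a variable $K_s\ge1$ that is geometric with parameter $\eta_s$. The agent leaves on its $K_s$-th play of $\theta_s$. Let $T_s$ be the length of this stay, with $T_s=\infty$ if it never begins or never ends.

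Let $\mathcal F_s$ be generated by the copies and the history up to the end of this stay, and let $\mathcal F_0$ be generated by the copies alone. Given $\mathcal F_{s-1}$, the variables $\theta_s$ and $K_s$ are independent. The first has law $\rho_s$, and the second has its prior law. Write $\bar K=EK_s$.

The next lemma turns a bound on a single stay into a bound on the loss.

**Lemma 7.** *Let $M$ be a positive integer, and let $\psi$ take values in $[1,M]$. Suppose that a decoder satisfies $E[T_s\wedge M\mid\mathcal F_{s-1}]\ge\psi(\rho_s)$ for all $s$, and put $\bar\psi=E\psi(\rho_1)$. Then its average loss is at least*
$$x\Big(1-\frac{\bar K}{\bar\psi}-\frac{\bar K}{H}-\frac{M}{\sqrt H}-\gamma^S\Big).$$
*If the hypothesis holds for all $S\ge2$ and all $\gamma$, then the floor is at least $x(1-\bar K/\bar\psi)$.*

**Proof.** Let $C_t$ count the correct plays in the first $t$ steps. Take $1\le t\le S$, and put $n=\lceil t/\bar\psi\rceil\le t$. The first $n$ stays contain at most $\sum_{s\le n}K_s$ correct plays. Hence
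$$C_t\le\sum_{s\le n}K_s+\Big(t-\sum_{s\le n}T_s\wedge M\Big)_+ .$$
Since $t\le n\bar\psi$, the expression in parentheses is at most
$$\sum_{s\le n}\big(\bar\psi-\psi(\rho_s)\big)+\sum_{s\le n}\big(E[T_s\wedge M\mid\mathcal F_{s-1}]-T_s\wedge M\big).$$
Each of these two sums has centered, orthogonal terms of variance at most $M^2/4$. The positive part therefore has mean at most $M\sqrt n$.

For $t>S$ we use $C_t\le C_S+t-S$. Thus, for all $t\ge1$,
$$EC_t\le(t/\bar\psi+1)\bar K+M\sqrt t+(t-S)_+ .$$
By (5), the average loss is $x(1-EC_G/H)$. The first claim follows from $EG=H$, $E\sqrt G\le\sqrt H$ and $E(G-S)_+=H\gamma^S$. For the second, let $S\to\infty$ and then $H\to\infty$. ∎

The hypothesis of the lemma is automatic on the event that the agent never reaches $s$. We need only check it on the complement.

### A.4 The lower bound and uniqueness

Throughout this subsection $x=2\beta$.

**Proof of Theorem 1(b), arbitrary decoders.** Take $M\ge8A$, and let $\eta_s$ be uniform on $[1/M,1]$. The rewards are then at most $2\beta\sigma M$. Integrating over $\eta_s$ gives
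$$P(K_s>n)=E(1-\eta_s)^n=\frac{(1-1/M)^n}{n+1},\qquad \bar K=\frac{M\ln M}{M-1}.$$

Condition on $\mathcal F_{s-1}$ and on the random numbers that the agent uses during its stay at $s$. Until it leaves, it always observes the same state and a zero reward. It therefore follows a fixed sequence of actions, which does not depend on $(\theta_s,K_s)$.

Let $n_a(t)$ count the occurrences of $a$ among the first $t$ terms of this sequence, so that $\sum_an_a(t)=t$. We have $T_s>t$ exactly when $K_s>n_{\theta_s}(t)$. For $t<M$, the conditional probability of this event is
$$\sum_a\rho_s(a)\frac{(1-1/M)^{n_a(t)}}{n_a(t)+1}\ \ge\ \Big(1-\frac tM\Big)\sum_a\frac{\rho_s(a)}{n_a(t)+1}\ \ge\ \frac{1-t/M}{t+A}\Big(\sum_a\sqrt{\rho_s(a)}\Big)^2 .$$
The first step is Bernoulli's inequality, and the second is Cauchy–Schwarz.

We sum over $0\le t<M$ and use
$$\sum_{t=0}^{M-1}\frac{1-t/M}{t+A}\ge\ln(M/A)-1.$$
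This verifies the hypothesis of Lemma 7 with
$$\psi(\rho)=\big(\ln(M/A)-1\big)\Big(\sum_a\sqrt{\rho(a)}\Big)^2 .$$
This function takes values in $[1,M]$, because $M\ge8A$ and the squared sum lies in $[1,A]$. By (10), the floor is at least
$$2\beta\Big(1-\frac1{2\beta^2}\cdot\frac{M\ln M}{(M-1)(\ln(M/A)-1)}\Big).$$
As $M\to\infty$, this tends to $2\beta-1/\beta=\kappa_A$. ∎

**Proof of Theorem 1(b), stationary decoders.** Take $\eta_s\equiv1$. The MDP is deterministic, its rewards lie in $\{0,2\beta\sigma\}$, and $\bar K=1$. If the agent uses the action distribution $\nu$ at $s$, then
$$E[T_s\wedge M\mid\mathcal F_{s-1}]=\Psi_M(\rho_s,\nu):=\sum_a\rho_s(a)\sum_{t=0}^{M-1}(1-\nu_a)^t .$$
So Lemma 7 applies with $\psi_M(\rho)=\min_\nu\Psi_M(\rho,\nu)$.

The functions $\Psi_M(\rho,\cdot)$ are continuous on a compact simplex and increase with $M$. Their minima therefore increase to the minimum of their limit. By Cauchy–Schwarz, this is
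$$\min_\nu\sum_a\frac{\rho(a)}{\nu_a}=\Big(\sum_a\sqrt{\rho(a)}\Big)^2,\tag{11}$$
and it is attained only at $\nu_a\propto\sqrt{\rho(a)}$. Monotone convergence and (10) give $\bar\psi_M\to2\beta^2$. Hence the supremum of the loss over these MDPs is at least $\kappa_A$. ∎

**Proof of Theorem 1(c).** Keep $\eta_s\equiv1$. By (9), $\rho_s$ determines $\hat Q(s,\cdot)$ up to an additive constant. We may therefore regard $\phi$ as a function of $\rho_s$, the same for all $S$ and $\gamma$.

Apply Lemma 7 with $\psi(\rho)=\Psi_M(\rho,\phi(\rho))$, and let $M\to\infty$. The floor is at least $2\beta(1-1/m)$, where
$$m=E\sum_a\frac{\rho_1(a)}{\phi_a(\rho_1)}\in[1,\infty].$$
A floor of $\kappa_A$ forces $m\le2\beta^2$. By (10) and the equality case of (11), almost surely
$$\phi_a\propto\sqrt{\rho_1(a)}\propto e^{\beta\hat Q(1,a)/\sigma}.$$
The row $\hat Q(1,\cdot)$ has a positive density, so this holds Lebesgue-almost everywhere. ∎

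## Appendix B. Greedy, PAC, and exploration proofs

### B.1 Deterministic agents

For the table (8) under Assumption 2, the best guess of $\theta_s$ fails with probability
$$P_e(x)=1-E\max_a\rho_s(a)=P\Big(\max_{a\ge2}Z_a>x+Z_1\Big),$$
where $Z_1,\dots,Z_A$ are independent standard normal variables. This function decreases in $x$. It satisfies $P_e(x)\ge\bar\Phi(x/\sqrt2)$, where $\bar\Phi$ is the normal tail.

**Lemma 8.** *If $u\ge1$ and $x=\sqrt{\frac23\ln(Au)}$, then $P_e(x)\ge1/(18u)$.*

**Proof.** For $z\ge0$,
$$4\bar\Phi(z)\ge P(|Z_1|\vee|Z_2|>z)\ge P(Z_1^2+Z_2^2>2z^2)=e^{-z^2}.$$
Hence $P_e(\sqrt{2\ln u})\ge1/(4u)$. Restricting to the event $Z_1\le0$, we also get
$$P_e(\sqrt{\ln A})\ge\tfrac12\Big(1-\big(1-\tfrac1{4A}\big)^{A-1}\Big)\ge\tfrac12(1-e^{-1/8})>\tfrac1{18}.$$
The claim follows, since $x^2\le\max\{\ln A,\,2\ln u\}$. ∎

**Proof of Theorem 2.** *Upper bound.* Let $\hat a_s$ be the greedy action at $s$, and let $a^*$ be an optimal one. Then $g(s,\hat a_s)\le\xi(s,\hat a_s)-\xi(s,a^*)$. So for any $b>0$,
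$$E\,e^{bg(s,\hat a_s)}\le\sum_aE\,e^{b(\xi(s,a)-\xi(s,a^*))}\le Ae^{b^2}.$$
Let $I_s$ indicate that $s$ occurs among $s_0,\dots,s_{G-1}$. This variable is independent of the noise at $s$, and $E\sum_sI_s\le\Lambda$. By (5) and Jensen's inequality,
$$e^{b\ell}\le E\sum_sI_s\,e^{bg(s,\hat a_s)}\le\Lambda Ae^{b^2}.$$
Choosing $b=\sqrt{\ln(A\Lambda)}$ gives the claim.

*Lower bounds.* Use the instances of Appendix A.3 with $\eta_s\equiv1$. A deterministic stationary policy stays forever at the first state where it is wrong. It therefore plays correctly at time $t$ only if it is right at the first $(t+1)\wedge S$ states. By (9), this has probability at most $(1-P_e)^{(t+1)\wedge S}$. The average loss is thus at least
$$x\big(1-E(1-P_e)^{G\wedge S}\big).\tag{12}$$

Each value of $G$ has probability at most $1/H$, so $P(G\ge H/2)\ge1/2$. Hence (12) is at least $\frac x2(1-e^{-\Lambda P_e/2})$. Lemma 8 with $u=\Lambda$ now gives the first lower bound, because $\frac12\sqrt{2/3}\,(1-e^{-1/36})>1/100$.

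For the second, fix $c\in(0,1)$ and take $x=2\sqrt{c\ln\Lambda}$. Then $P_e\ge\Lambda^{-c-o(1)}$, so $\Lambda P_e\to\infty$. It follows that
$$E(1-P_e)^{G\wedge S}\le\frac1{1+HP_e}+e^{-SP_e}\longrightarrow0 .$$
Substituting in (12) and letting $c\to1$ completes the proof. ∎

### B.2 The PAC criterion

**Proof of Theorem 3.** (a) Fix an agent and an initial state, and apply Lemma 6 with stopping probability $1-\gamma$. By (5), Jensen's inequality and (6),
$$E\exp\Big(b\,\frac{V^*(s_0)-V^\pi(s_0)}{\sigma H}\Big)\le\frac1H\sum_{s,a}\mu(s,a)e^{bg(s,a)}\le Ae^{b^2}.$$
By Markov's inequality, $V^*(s_0)-V^\pi(s_0)$ exceeds $2b\sigma H$ with probability at most $Ae^{-b^2}=\delta/(NS)$. A union bound over agents and states proves (a).

(b) Let $u=NS/(36\delta)\ge1$ and $x=\sqrt{\frac23\ln(Au)}$. Consider a cycle on which the agent stays with probability $\gamma$ and otherwise advances, whatever action it plays. The reward is $x\sigma\mathbf 1\{a=\theta_s\}$. Then $Q^*$ is again given by (8), and every stationary policy satisfies
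$$V^*(s)-V^\pi(s)\ge x\sigma\big(1-\pi(\theta_s|s)\big)\sum_{t\ge0}\gamma^{2t}\ge\tfrac12x\sigma H\big(1-\pi(\theta_s|s)\big).$$
If $\pi(\theta_s|s)\le1/2$, this is at least $x\sigma H/4>\epsilon$. Almost surely, every agent visits every state infinitely often. A finite $\mathrm{TCE}_\epsilon$ therefore requires $\pi_i(\theta_s|s)>1/2$ for all $i$ and $s$.

Let $P_i(\theta)$ be the probability that agent $i$ meets this requirement at all states. On that event, its most likely actions recover $\theta$ exactly. So the mean of $P_i(\theta)$ over uniform $\theta$ is at most $(1-P_e)^S$, and some $\theta$ satisfies
$$\frac1N\sum_iP_i(\theta)\le(1-P_e)^S.$$
For this $\theta$, independence, the AM–GM inequality and Lemma 8 give
$$P(\mathrm{TCE}_\epsilon<\infty)\le\prod_iP_i(\theta)\le e^{-NSP_e}\le e^{-2\delta}<1-\delta.\qquad∎$$

### B.3 Exploration

**Proof of Theorem 4.** *Number of tables.* Fix a pair. It is played at most $k-1+N$ times up to and including the step at which it becomes known. After that, it causes at most one refresh per agent, since the new table marks it as known. Counting the $N$ initial tables, at most $J$ tables are delivered.

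*Estimation error.* Let $r$ denote the true mean reward. Let $\zeta$ be the maximum of $|\hat r-r|+Q_{\max}\|\hat p-p\|_1$ over the pairs that ever become known.

Order the samples by time and then by agent. For a fixed pair, the centered errors of its first $k$ samples are martingale differences, where a sample that is never collected contributes zero. By orthogonality and Cauchy–Schwarz,
$$E\big[|\hat r-r|^2;\text{known}\big]\le\frac{R_{\max}^2+\sigma_R^2}{k},\qquad E\big[\|\hat p-p\|_1^2;\text{known}\big]\le\frac Sk .$$
Summing over pairs gives $E\zeta^2\le4SA(\sigma_R^2+SQ_{\max}^2)/k$. By the choice of $k$, we have $2H\,E\zeta\le\epsilon$.

*Optimism.* Let $Q$ be any table of the learner, and put $V=\max_aQ(\cdot,a)$. The quantity $r+\gamma pV$ lies in $[0,Q_{\max}]$, so clipping cannot increase the distance to it. Hence
$$|Q-r-\gamma pV|\le\zeta\quad\text{on known pairs}.\tag{13}$$
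On unknown pairs, $Q\ge Q^*$. Thus $\omega=\max(Q^*-Q)_+$ satisfies $\omega\le\gamma\omega+\zeta$, which gives
$$V\ge V^*-H\zeta.\tag{14}$$

*Cost of decoding.* Fix an agent $i$. Let $Q_t$ be the noiseless version of the table it holds at time $t$, and put $V_t=\max_aQ_t(\cdot,a)$. Let $g_t$ be the normalized gap of $(s_t,a_t)$ in $Q_t$, and let $U_t$ indicate a refresh after step $t$.

Condition on the past at a time $\tau$ when the agent is about to receive a table. This fixes the table, its unknown pairs and the state $s_\tau$, while the noise is new. The agent then follows (4) until it plays one of those unknown pairs, regardless of what the other agents do.

Apply Lemma 6 with stopping probability $1$ on the unknown pairs and $1-\lambda$ elsewhere. By (7), the sum of $\lambda^{t-\tau}(g_t-\kappa_A)$ over the lifetime of this table has nonpositive conditional mean. Multiplying by $\lambda^\tau$ and summing over the agent's tables gives
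$$\sum_{t\ge0}\lambda^tEg_t\le\frac{\kappa_A}{1-\lambda}.\tag{15}$$

*Combining the bounds.* Put
$$y_t=E\big[V_t(s_t)-V^{\pi_i}(s_t)\big],\qquad c_t=E\big[\sigma_ig_t+\zeta+Q_{\max}U_t\big].$$
We have $V_t(s_t)=\sigma_ig_t+Q_t(s_t,a_t)$. If $U_t=0$, then (13) applies and $V_{t+1}=V_t$. If $U_t=1$, then $Q_t(s_t,a_t)=Q_{\max}$. Rewards and values are nonnegative, so with $R_t$ the reward at step $t$,
$$EV_t(s_t)\le c_t+E\big[R_t+\gamma V_{t+1}(s_{t+1})\big].$$
Subtracting $EV^{\pi_i}(s_t)=E[R_t+\gamma V^{\pi_i}(s_{t+1})]$ gives $y_t\le c_t+\gamma y_{t+1}$. Equivalently,
$$y_t\le Hc_t+\gamma H(y_{t+1}-y_t).$$
We have $y_t\le Q_{\max}$, and $y_0\ge0$ because the first table equals $Q_{\max}$. Therefore
$$\sum_t\lambda^t(y_{t+1}-y_t)=(1-\lambda)\sum_t\lambda^ty_{t+1}-y_0\le Q_{\max}.$$
Together with (14) and (15), this yields
$$\sum_t\lambda^tE\big[V^*(s_t)-V^{\pi_i}(s_t)\big]\le\frac{\kappa_A\sigma_iH+2H\,E\zeta}{1-\lambda}+HQ_{\max}\Big(1+E\sum_tU_t\Big).$$
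The last parenthesis is the expected number of tables delivered to agent $i$. Summing over the agents and using $2H\,E\zeta\le\epsilon$ proves the theorem. ∎
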